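# Exact Minimax Risk of High Dimensional Sparse Covariance Matrix Estimation in the Non-interactive Local Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotically exact minimax risk of estimating a covariance matrix of row sparsity $s$ from $n$ samples in the unit ball of $\mathbb R^p$ under non-interactive $\epsilon$-local differential privacy. The loss is the squared $\ell_w$ operator norm for any fixed $1<w<\infty$. We assume that $\epsilon\le\frac12$, $N=n\epsilon^2\to\infty$, $p\ge\sqrt N$ and $(\log p)^{C_w}\le s\le N^{o(1)}$. Without shared randomness, the risk is asymptotic to $\frac{s^2\log N}{2n\kappa(\epsilon)^2}$, where $\kappa(\epsilon)$ solves an extremal problem for Gaussian quadratic forms. With public coins, it is asymptotic to $\frac{s^2\log N}{n\sinh^2\epsilon}$. The ratio of the two risks tends to $\pi$ as $\epsilon\to0$. Neither depends on $p$, so the lower bound $\Omega(\frac{s^2\log p}{n\epsilon^2})$ stated by Wang and Xu fails when $\log p\gg\log n$. Our main tool is a private Assouad lemma that loses no constant factor.

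*Keywords:* Local Differential Privacy, Covariance Matrix Estimation, Exact Minimax Risk

## 1. Introduction

In the local differential privacy (LDP) model, every user randomizes her record before releasing it. Many sparse estimation problems then need a sample size polynomial in the dimension [3]. Covariance estimation for data of bounded norm is an exception. If each row has at most $s$ non-zero off-diagonal entries, thresholding a noisy sample covariance gives squared spectral error $O(\frac{s^2\log p}{n\epsilon^2})$ [2].

Wang and Xu [1] stated a matching non-interactive lower bound for $p\gg n$ in every $\ell_w$ operator norm. They asked whether it extends to larger $\epsilon$ and to sequential protocols. We consider the following question.

*What is the best lower bound that holds for this problem, including its logarithm and its constant?*

Let $N=n\epsilon^2\to\infty$ and fix $1<w<\infty$. We answer the question for $p\ge\sqrt N$ and $(\log p)^{C_w}\le s\le N^{o(1)}$. Our contributions are as follows.

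1. In the model of [1], where users share no randomness, the minimax risk is
$$(1+o(1))\,\frac{s^2\log N}{2n\kappa(\epsilon)^2}$$
for $\epsilon$ in any bounded range, with $\kappa$ defined in (2). As $\epsilon\to0$, this is $(\pi+o(1))s^2\log N/N$. The factor $\log p$ is absent, which gives a counterexample to Theorem 4 of [1].

2. With public coins and $\epsilon\le\frac12$, the minimax risk is
$$(1+o(1))\,\frac{s^2\log N}{n\sinh^2\epsilon}.$$
Public coins therefore save a factor greater than $2$, which tends to $\pi$ as $\epsilon\to0$. In particular, the exact bound in the first item does not extend to sequential protocols.

3. Both lower bounds follow from one **Hidden-Sign Private Assouad Lemma**. It handles arbitrary non-interactive channels, which may differ across users and may mix the entries of the matrix in any way.

## 2. Related Work

Cai and Zhou [4] found the non-private rate by a two-directional Assouad lemma, which [1] adapts to LDP. We do not rely on [1], because its proof has two gaps. Its equation (10) takes the $\chi^2$-divergence to be multiplicative over products, whereas $1+\chi^2$ is. Its Lemma 7 omits the scale factor $c\le1/(10p)$ of the hard instances.

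In the central model, Kumar, Pandey, Sarkar and Tian [5] and Zhang [6] recently obtained rates for sub-Gaussian data up to logarithms. Exact LDP constants are known for discrete distributions [7] and unbiased mean estimation [8]. We know of none for sparse covariance matrices.

Several of our ingredients have earlier sources.

- Bessel's inequality is used to bound the information in a private channel in [9, 10]. Choosing the hard instances after seeing a private-coin channel appears in [11].
- The last step of our Assouad lemma is a soft-covering argument in the sense of [12], combined with Arimoto's moment bound [13].
- Our densities are matching polynomials, whose positivity goes back to Heilmann and Lieb [14].
- Our randomizers are variants of PrivUnitG [8].
- Sampling and reweighting entries is due to Achlioptas and McSherry [15], and is used for private sparse covariance estimation in [6].

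## 3. Preliminaries

### 3.1. Private Minimax Risk

Let $\mathcal P(s)$ be the class of zero-mean distributions on the unit ball of $\mathbb R^p$ whose covariance $\Sigma$ has at most $s$ non-zero off-diagonal entries per row. The samples $X_1,\dots,X_n$ are i.i.d. User $t$ releases $Z_t\sim Q_t(\cdot\mid X_t)$, where $Q_t(S\mid x)\le e^\epsilon Q_t(S\mid x')$ for all $S,x,x'$. Define
$$\mathcal M^{Nint}=\inf_{Q,\hat\Sigma}\ \sup_{P\in\mathcal P(s)}\mathbb E\|\hat\Sigma-\Sigma\|_w^2,\qquad \|A\|_w=\sup_{x\ne0}\frac{\|Ax\|_w}{\|x\|_w}.$$
The risk $\mathcal M^{Pub}$ is defined in the same way, except that the channels and the estimator may depend on public coins independent of the data. Privacy must hold for every value of the coins.

**Notation.** Put $N=n\epsilon^2$, $\ell=\log p$ and $\vartheta=\min\{1/w,1-1/w\}$, with $w\in(1,\infty)$ fixed. Throughout, we assume
$$N\to\infty,\qquad \epsilon=O(1),\qquad p\ge\sqrt N,\qquad \ell^{C_w}\le s\le N^{o(1)}.\tag{1}$$
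Here $C_w$ is large enough that the finitely many expressions of the form $\ell^{O(1)}s^{-c(w)}$ below tend to zero. Each proof fixes $\delta\in(0,\frac1{10})$ and lets $\delta\to0$ at the end. Constants $c,C>0$ may depend on $\delta$, $w$ and the bound on $\epsilon$. "With high probability" means with probability $1-O(p^{-10})$. We identify a graph with its edge set and its adjacency matrix, and $\circ$ is the entrywise product.

### 3.2. Standard Tools

**(F1) Riesz–Thorin.** $\|A\|_w\le\|A\|_1^{1/w}\|A\|_\infty^{1-1/w}$. For symmetric $A$, $\|A\|_w\le\|A\|_2^{2\vartheta}\|A\|_1^{1-2\vartheta}$.

**(F2) Bernstein.** Let $S$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered variables with bounded sub-exponential norm and variance at most $v+o(1)$, where $v>0$ is fixed. Then $\mathbb P(S>x)\le e^{-x^2/(2v+o(1))}$ for $0<x=o(\sqrt n)$. For centered Hilbert-valued summands whose norms have bounded sub-exponential norm, $\mathbb P(\|S\|>x)\le2e^{-cx^2}$ for $0<x\le\sqrt n$ [16].

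**(F3) Matrix concentration [17].** Consider independent symmetric $p\times p$ matrices of spectral norm at most $B$. If they are centered and their sum has matrix variance $v$, the sum has norm at most $C(\sqrt{v\ell}+B\ell)$. If they are positive semidefinite, the sum has norm at most $C(\|\mathbb E\,\mathrm{sum}\|_2+B\ell)$. Each bound fails with probability at most $p^{-11}$.

**(F4) Rödl–Wysocka [18].** A graph on $d$ vertices with average degree at least $\gamma d$ has a $D$-regular subgraph with $D\ge c\gamma^3d$.

**(F5) Motzkin–Straus [19].** If $H$ is triangle-free, then $\sum_{ij\in H}x_i^2x_j^2\le\frac14\|x\|_2^4$.

**(F6) Alon [20].** For $L=8^j$ with $j>1$ and $3\nmid j$, there is a triangle-free regular graph on $L$ vertices with degree $\Theta(L^{2/3})$ and all other eigenvalues $O(L^{1/3})$ in absolute value.

### 3.3. The Constant $\kappa$

Let $g$ be a standard Gaussian vector of any finite dimension. Define
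$$\kappa(\epsilon)=\sup\ \mathbb E[q(g)W].\tag{2}$$
The supremum is over quadratic forms $W=g^TBg$ with mean $0$ and variance $1$, and positive functions $q$ with $\mathbb Eq(g)=1$ and $\sup q\le e^\epsilon\inf q$.

**Lemma 1.** $\sqrt{2/\pi}\,\tanh(\epsilon/2)\le\kappa(\epsilon)\le(e^\epsilon-1)/\sqrt{2\pi}$.

*Proof.* For the first inequality, take $W=r^{-1/2}\sum_{l\le r}g_{2l-1}g_{2l}$ and $q=1+\tanh(\epsilon/2)\operatorname{sgn}W$, and let $r\to\infty$. For the second, $\mathbb E[qW]\le\frac12(e^\epsilon-1)\mathbb E|W|$, so it suffices to show $\mathbb E|W|\le\sqrt{2/\pi}$. We claim no novelty for this inequality (see [21] for sharp moment comparisons for Gaussian chaoses). We include a proof that uses a contour of the kind in [22].

Write $W=\frac12\sum b_lg_l^2$ with $b_l\neq0$, $\sum b_l=0$ and $\sum b_l^2=2$. Its characteristic function is $e^{-\Phi(z)}$, where $\Phi(z)=\frac12\sum\log(1-ib_lz)$ is holomorphic for $\operatorname{Re}z>0$. With $\omega=1/z$,
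$$2\Phi=\int\frac{\mu(db)}{\omega(\omega-ib)},$$
where the probability measure $\mu$ has density $|b|\cdot\#\{l:b\text{ lies between }0\text{ and }b_l\}$.

Suppose $\Phi(z)=x>0$. Multiplying by $\omega$ and taking real parts gives $2x=\int|\omega-ib|^{-2}d\mu$. Hence $\operatorname{Re}\omega\le(2x)^{-1/2}$. Also $\Phi'(z)\ne0$, since
$$\operatorname{Re}\Big(-2\omega\frac{d\Phi}{d\omega}\Big)=\int\frac{2(\operatorname{Re}\omega)^2}{|\omega-ib|^4}\,d\mu>0 .$$
On the imaginary axis, each boundary value of $\Phi$ is non-positive, is non-real, or has real part $-\infty$. Moreover, $\operatorname{Re}\Phi\to\infty$ as $|z|\to\infty$. So the solution $z(x)\sim\sqrt{2x}$ of $\Phi(z)=x$ continues from small $x$ to all $x>0$ within the half-plane, and tends to infinity. Moving the contour onto this curve and integrating by parts,
$$\mathbb E|W|=\frac2\pi\operatorname{Re}\int_0^\infty\frac{1-e^{-\Phi(z)}}{z^2}dz=\frac2\pi\int_0^\infty e^{-x}\operatorname{Re}\frac1{z(x)}\,dx\le\sqrt{2/\pi}.\qquad\square$$

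## 4. Hidden-Sign Private Assouad Lemma

We first describe the prior. Let $G$ be a $D$-regular bipartite graph with sides $I,I'\subset[p]$, where $D=N^{(1-\delta)/2+o(1)}$. Put $k=\lfloor(1-\delta)s\rfloor$ and $M=\lfloor D/k\rfloor$. For each $i\in I$, fix $k$ disjoint blocks of $M$ neighbors.

Independently, pick a uniform vertex $J_{il}$ from the $l$-th block of $i$, and a uniform sign $u_j$ for every vertex $j$. Let $A$ be the symmetric matrix with $A_{ij}=u_iu_j$ on the picked pairs $\{i,J_{il}\}$ and zeros elsewhere. Let $A^{(i)}$ be $A$ with row and column $i$ set to zero.

Let $\mathcal E$ be the event that every row of $A$ has at most $s$ non-zero entries. By Chernoff's bound, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the data come from some $P_A\in\mathcal P(s)$ whose covariance has off-diagonal part $\tau A$. Off $\mathcal E$, the data are zero.

**Theorem 1.** *Fix the channels. Suppose there are probability measures $\mu_t$ and $\mu_t$-centered functions $a_{t,ij,\pm}$ for $ij\in G$, none depending on $A$, with the following property. On $\mathcal E$, the output $Z_t$ has a $\mu_t$-density that is at least $c$ and, for every $i\in I$, can be written as*
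$$1+a_{t,i}+b_{t,i}+r_{t,i},\qquad a_{t,i}=\sum_{j:A_{ij}\ne0}a_{t,ij,A_{ij}},$$
*where*

(a) *$\|a_{t,ij,\pm}\|_\infty\le N^{-c}$ and $\sum_t\int a_{t,ij,\pm}^2\,d\mu_t\le(1-3\delta)\log N$;*

(b) *$1+b_{t,i}$ is a probability density, at most $C$ and determined by $A^{(i)}$, and $\mathbb E|b_{t,i}(z)|\le N^{-c}$ for every $z$;*

(c) *$\sum_t\mathbb E\big[1_{\mathcal E}\int r_{t,i}^2\,d\mu_t\big]\le N^{-c}$.*

*Then every estimator has Bayes risk $\mathbb E\|\hat\Sigma-\Sigma\|_w^2\ge(1-o(1))(k\tau)^2$, uniformly over such channels.*

*Proof.* Let $v$ agree with $u$ on $I'$ and vanish elsewhere. On $\mathcal E$ we have $(\Sigma v)_i=k\tau u_i$ for $i\in I$. Since $|I|=|I'|$,
$$\|\hat\Sigma-\Sigma\|_w\ge\frac1{|I|}\sum_{i\in I}|(\hat\Sigma v)_i-k\tau u_i|\ge\frac{k\tau}{|I|}\sum_{i\in I}(1-u_i\hat u_i).$$
Here $\hat u_i$ is $(\hat\Sigma v)_i/(k\tau)$ clipped to $[-1,1]$. By Jensen's inequality, it suffices to show that $u_i$ and $(Z,v)$ are within $o(1)$ of being independent in total variation.

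*Step 1: removing the other rows.* Fix $i$. Given the prior variables, let $\tilde Z_t$ be independent with densities $1+a_{t,i}$. We drop the subscripts and write $b_\pm$ for the positive and negative parts of $b$.

Keep $\tilde Z_t=z$ with probability $1-b_-(z)$, and otherwise redraw it from the density proportional to $b_+$. This operation uses only $A^{(i)}$. Its output $Z'_t$ has density
$$1+a+b-ab_-+\frac{b_+}{\int b_+}\int ab_- .$$
Since $\int b_+=\int b_-$ and $b_+\le C$, Cauchy–Schwarz bounds the squared $L^2$ norm of the last two terms by $C\int a^2|b|$. On $\mathcal E$, bounding each KL-divergence by the $\chi^2$-divergence gives
$$D_{kl}(Z'\,\|\,Z)\le C\sum_t\int\big(r_{t,i}^2+a_{t,i}^2|b_{t,i}|\big)\,d\mu_t.$$

We have $a_{t,i}^2\le s\sum_{l,\pm}a_{t,iJ_{il},\pm}^2$, and this upper bound is independent of $A^{(i)}$. So the expected divergence on $\mathcal E$ is at most $Cs^2N^{-c}\log N=o(1)$. By Pinsker's inequality, we may replace $Z$ by $Z'$.

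*Step 2: reducing to one block.* The signs $\zeta_j=u_iu_j$, $j\in I'$, are i.i.d., and $\tilde Z$ depends on $u$ only through $\zeta$. The picks and signs of the other vertices of $I$ are independent of $(u_i,v,\tilde Z)$. Writing $\mathrm I$ for mutual information,
$$\mathrm I(u_i;Z',v)\le \mathrm I(u_i;\tilde Z\mid v)\le \mathrm I(\zeta;\tilde Z)\le\sum_{l=1}^k\mathrm I\big(\zeta^{(l)};\tilde Z\,\big|\,(\zeta^{(l')},J_{il'})_{l'\ne l}\big).\tag{3}$$
Here $\zeta^{(l)}$ lists the signs in block $l$. The last step uses the chain rule and the independence of the blocks.

*Step 3: one block.* Fix the conditioning in the $l$-th term. Let $\mu'$ be the product measure whose factors have densities $1+a_{t,i}$ with the $l$-th summand omitted. Let $L_{j,\pm}$ be the likelihood ratio of $\tilde Z$ with respect to $\mu'$ when $J_{il}=j$ and $\zeta_j=\pm1$.

This ratio is a product $\prod_t(1+x_t)$, where under $\mu'$ the $x_t$ are independent, centered and uniformly $o(1)$. By (a), $\sum_t\mathbb Ex_t^2\le(1-3\delta+o(1))\log N$. Taylor expansion gives
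$$\mathbb E_{\mu'}L_{j,\pm}^{1+\delta}\le N^{\delta(1+\delta)(1-3\delta)/2+o(1)}\le M^\delta N^{-\delta^2/2}.$$
Given $\zeta^{(l)}$, the likelihood ratio is $M^{-1}\sum_jL_{j,\zeta_j}$. Bounding mutual information by the average $\chi^2$-divergence to the marginal, the $l$-th term of (3) is at most
$$\mathbb E_{\mu'}\frac{\sum_j(L_{j,+}-L_{j,-})^2}{2M\sum_{j,\pm}L_{j,\pm}}\le\frac{\mathbb E_{\mu'}\max_{j,\pm}L_{j,\pm}}{2M}\le\frac{\big(\sum_{j,\pm}\mathbb E_{\mu'}L_{j,\pm}^{1+\delta}\big)^{1/(1+\delta)}}{2M}\le N^{-\delta^2/4}.$$
Since $k=N^{o(1)}$, the sum in (3) tends to zero. $\square$

## 5. Lower Bounds of Private Sparse Covariance Estimation

### 5.1. Private Coins

**Theorem 2.** *Under (1), $\mathcal M^{Nint}\ge(1-o(1))\dfrac{s^2\log N}{2n\kappa(\epsilon)^2}$.*

*Proof.* Put $\sigma^2=1/(2n\kappa^2)$, which is of order $1/N$ by Lemma 1. Let
$$d=\lfloor N^{(1-\delta)/2}\rfloor,\qquad\beta=d\sigma\sqrt{(1-5\delta)\log N}=N^{-\delta/2+o(1)}.$$

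*The instances.* Let $g\sim\mathcal N(0,I_d)$. Choose $R$ with $\mathbb P(\|g\|_2>R)=d^{-1/2}$, so that $R^2\sim d$. Let $\Omega=\{\|g\|_2\le R,\ \|g\|_\infty\le\ell\}$ and $y=g1_\Omega$. Then $\mathbb P(\Omega)\to1$. By sign symmetry, the monomials $y^S=\prod_{j\in S}y_j$ are orthogonal, and their $L^2$ norms are at most $1$.

The graph $G$ will have its vertices in $[d]$. On $\mathcal E$, define
$$f_A(y)=\sum_{\text{matchings }\mathfrak m}\ \prod_{ij\in\mathfrak m}\beta A_{ij}y_iy_j=\sum_Sc_Sy^S,\qquad c_\emptyset=1 .$$
To see that $f_A>0$, let $f_V$ be the same sum over matchings inside $V$. Then
$$f_V=f_{V-i}+\sum_{j\in V-i}\beta A_{ij}y_iy_jf_{V-i-j}.$$
Since $\beta s\ell^2\le\frac14$, induction on $|V|$ gives $f_V\ge\frac12f_{V-i}>0$.

Reweight the law of $y$ by $f_A$, and let $P_A$ be the resulting law of $y/R$, padded with zeros. It is symmetric and supported in the unit ball. Its covariance has off-diagonal part $\tau A$, where $\tau=\beta\,\mathbb E[y_1^2y_2^2]/R^2\sim\beta/d$.

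*The graph.* Let $\mu_t$ be the law of $Z_t$ when the input is $y/R$ without reweighting. Let $q_t(z\mid y)$ be the channel density with respect to $\mu_t$. For almost every $z$, it is an admissible function $q$ of $g$ in (2). Put $h_{t,S}(z)=\mathbb E[q_t(z\mid y)y^S]$. Then
$$\sum_{S\ne\emptyset}h_{t,S}^2\le C\epsilon^2,\qquad\sum_{|S|=2}h_{t,S}^2\le(1+o(1))\kappa^2.\tag{4}$$
The first bound is Bessel's inequality. For the second, take a unit vector $\alpha$ and $W=\sum_{i<j}\alpha_{ij}g_ig_j$. Then
$$\sum_{i<j}\alpha_{ij}h_{t,ij}=\mathbb E[(q_t-1)W1_\Omega]\le\kappa+C\epsilon\,\mathbb P(\Omega^c)^{1/2}.$$

By (4), the average of $\beta^2\sum_t\int h_{t,ij}^2\,d\mu_t$ over all pairs is at most $(1-4\delta)\log N$. By Markov's inequality, it is at most $(1-3\delta)\log N$ for at least a $\delta$ fraction of the pairs. Take a bipartite subgraph containing at least half of these pairs. By (F4), it contains a $D$-regular graph $G$ with $D\ge cd$.

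*The conditions of Theorem 1.* On $\mathcal E$, the density of $Z_t$ is $\sum_Sc_Sh_{t,S}\in[e^{-\epsilon},e^\epsilon]$. Take
$$a_{t,ij,\pm}=\pm\beta h_{t,ij},\qquad b_{t,i}=\sum_{S\ne\emptyset,\ i\notin S}c_Sh_{t,S},\qquad r_{t,i}=\sum_{S\ni i,\ |S|\ge4}c_Sh_{t,S}.$$
If $A^{(i)}$ has a row with more than $s$ non-zero entries, set $b_{t,i}=0$ instead. Condition (a) holds by (4) and the choice of $G$.

Each $c_S$ equals $\prod_{j\in S}u_j$ times a function of the picks. So the $c_S$ are orthogonal given the picks. Moreover, $c_S=0$ unless $S$ has the same number $m$ of vertices in $I$ and in $I'$, and then $|c_S|\le(\beta s)^m$. Hence $\mathbb Eb_{t,i}(z)^2\le C(\beta s)^2$, which gives (b).

For $m\ge2$, the event $c_S\ne0$ requires two fixed vertices of $S\cap I$ each to pick a vertex of $S\cap I'$. This has probability at most $(m/M)^2$. Therefore $\mathbb Ec_S^2\le4(\beta s)^4/M^2$, and
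$$\sum_t\mathbb E\int r_{t,i}^2\,d\mu_t\le CN(\beta s)^4/M^2=N^{-\delta+o(1)}.$$
This gives (c). Theorem 1 yields the lower bound $(1-o(1))(1-\delta)^2(1-5\delta)\sigma^2s^2\log N$. $\square$

### 5.2. Public Coins

The graph above depends on the channels, so public coins call for other instances. The next lemma bounds the radius of a private channel around a suitable center.

**Lemma 2.** *Consider finitely many input distributions for an $\epsilon$-LDP channel $Q$, and let $\rho$ range over their output densities with respect to $Q(\cdot\mid0)$. There is a function $\bar\rho$ with mean $1$ and $|\bar\rho-1|\le C\epsilon$ such that, for every $\rho$,*
$$\int(\rho-\bar\rho)^2\,dQ(\cdot\mid0)\le\tfrac14\sinh^2\epsilon .$$

*Proof.* At almost every output, all the values $\rho$ and the value $1$ lie in an interval $[\alpha,e^\epsilon\alpha]$ with $e^{-\epsilon}\le\alpha\le1$. Let $m$ be its midpoint and $\eta=\cosh\epsilon-1$. Then
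$$(\rho-m+\eta/2)^2-\eta(\rho-1)\le\tfrac14\alpha^2(e^\epsilon-1)^2-\eta(m-1)+\tfrac14\eta^2 .$$
The right side is convex in $\alpha$ and equals $\frac14\sinh^2\epsilon$ at both endpoints. Since $\rho-1$ has mean zero, the integral bound holds with $m-\eta/2$ in place of $\bar\rho$. Adding a constant to make the mean $1$ can only decrease the integral. $\square$

**Theorem 3.** *Under (1), $\mathcal M^{Pub}\ge(1-o(1))\dfrac{s^2\log N}{n\sinh^2\epsilon}$.*

*Proof.* Let $G$ be complete bipartite with $\lfloor N^{(1-\delta)/2}\rfloor$ vertices on each side, and let
$$\tau^2=\frac{(1-4\delta)\log N}{n\sinh^2\epsilon}.$$
For each picked pair, $P_A$ puts mass $\tau$ on each of the two points $\pm(e_i+A_{ij}e_j)/\sqrt2$. These masses sum to $N^{-\delta/2+o(1)}$, and the remaining mass is at $0$. The covariance has off-diagonal part $\tau A$.

This prior does not depend on the channels, so we may condition on the coins. Let $\rho_{t,ij,\pm}$ be the output density, with respect to $Q_t(\cdot\mid0)$, for an input uniform on the two points corresponding to $A_{ij}=\pm1$. Take $\bar\rho_t$ from Lemma 2 and put $\omega_t=1+2\tau k(\bar\rho_t-1)=1+o(1)$.

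Apply Theorem 1 with $\mu_t=\omega_tQ_t(\cdot\mid0)$, $r_{t,i}=0$, and
$$a_{t,ij,\pm}=\frac{2\tau(\rho_{t,ij,\pm}-\bar\rho_t)}{\omega_t},\qquad b_{t,i}=\frac{2\tau}{\omega_t}\sum_{\text{picked }e\not\ni i}(\rho_{t,e,A_e}-1).$$
Lemma 2 gives $\sum_t\int a_{t,ij,\pm}^2d\mu_t\le(1+o(1))n\tau^2\sinh^2\epsilon$, so (a) holds. Condition (b) holds because $\|b_{t,i}\|_\infty\le N^{-\delta/2+o(1)}$. The risk is thus at least $(1-o(1))(k\tau)^2$. $\square$

## 6. Matching Upper Bounds

Each protocol has a noise level $\sigma$ of order $N^{-1/2}$, and we estimate $\theta=\Sigma/\sigma$. Put
$$E=\{ij:i\ne j,\ |\theta_{ij}|>1\},\qquad T=\sqrt{(1+\delta)\log N},\qquad T_0=\delta\sqrt{\log N}.$$
Every edge of $E$ has an endpoint with $\theta_{ii}>1$. Since $\operatorname{tr}\Sigma\le1$, the graph $E$ touches at most $d:=\lceil(s+1)/\sigma\rceil=N^{1/2+o(1)}$ vertices. This is why $p$ disappears from the risk.

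### 6.1. Pruning

Call a graph *$k$-thin* if every set of $m\le d$ vertices spans at most $km$ edges. Call it *$s'$-small* if it has maximum degree at most $s'$ and touches at most $d$ vertices.

**Lemma 3.** *Suppose that $\sum_e\alpha_e\zeta_e$ satisfies the scalar hypothesis of (F2) with variance $v$ for every unit vector $\alpha$. Let $F$ be a fixed $N^a$-thin graph, and let $\eta>2va>0$ be constants. With high probability, $\{e\in F:\zeta_e^2>\eta\log N\}$ is $\ell^2$-thin.*

*Proof.* Let $m\le d$ and $j=\lceil\ell^2m\rceil$, so that $j\log N=o(n)$. By (F2), any $j$ prescribed edges exceed the threshold with prescribed signs with probability at most $N^{-aj}$. There are at most $p^m(2eN^a/\ell^2)^j$ choices of $m$ vertices and $j$ signed edges of $F$ among them. Sum over $m$. $\square$

**Lemma 4.** *Let $k\le s'$.*

(i) *There is a rule mapping each graph $K$ to an $s'$-small subgraph $\hat K$ with the following property. If $E'$ is $s'$-small and $K\setminus E'$ is $k$-thin, then $\hat K\setminus E'$ and $(K\cap E')\setminus\hat K$ are $k$-thin.*

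(ii) *A symmetric matrix with entries in $[-1,1]$, supported on a $k$-thin and $s'$-small graph, has $\ell_w$ norm at most $4s'(k/s')^\vartheta$.*

*Proof.* (i) Choose an $s'$-small $\hat K\subset K$ such that $K'\setminus\hat K$ is $k$-thin for every $s'$-small $K'\subset K$. If none exists, take the empty graph. Under the hypothesis, $K\cap E'$ is a valid choice, so one exists. Now take $K'=K\cap E'$, and note that $\hat K\setminus E'\subset K\setminus E'$.

(ii) Repeatedly removing a vertex of degree at most $2k$ orients the graph with out-degrees at most $2k$. So the matrix is $B+B^T$ with $\|B\|_\infty\le2k$ and $\|B\|_1\le s'$. Apply (F1). $\square$

### 6.2. Private Coins

**Theorem 4.** *Under (1), $\mathcal M^{Nint}=(1+o(1))\dfrac{s^2\log N}{2n\kappa(\epsilon)^2}$.*

*Proof.* By Theorem 2, only the upper bound remains.

*The randomizer.* In (2), choose $W=g^T\Lambda g$ on $\mathbb R^r$ with $\Lambda$ diagonal, and $q$, such that $\kappa'=\mathbb E[qW]=(1-o(1))\kappa$. Thus $\operatorname{tr}\Lambda=0$ and $\operatorname{tr}\Lambda^2=\frac12$. Put $\sigma^2=1/(2n\kappa'^2)$.

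A user extends her point $x$ to a unit vector $\bar x\in\mathbb R^{p+1}$. She releases an $r\times(p+1)$ matrix $Z$ with density $q(Z\bar x)$ relative to the standard Gaussian law. This is $\epsilon$-LDP.

We can write $Z=G+\zeta\bar x^T$ with $\zeta=\xi-G\bar x$. Here $G$ is standard Gaussian with columns $g_i$, and $\xi$ is independent of $G$ with density $q$ relative to the standard Gaussian law. Since $\operatorname{tr}\Lambda=0$, we get $\mathbb E[Z^T\Lambda Z\mid x]=\kappa'\bar x\bar x^T$. Moreover,
$$(Z^T\Lambda Z)_{ij}=g_i^T\Lambda g_j+x_i\chi_j+x_j\chi_i,\qquad\chi_j=\zeta^T\Lambda(g_j+\tfrac12x_j\zeta).$$

If $\xi$ were standard Gaussian, $\chi_j$ would be a combination of i.i.d. sub-exponential variables, with coefficients of sum zero and bounded Euclidean norm. Since $q\le e^\epsilon$, its actual sub-exponential norm given $x$ is also at most $C$.

Let $Y$ be the leading $p\times p$ block of $\sqrt{2/n}\sum_tZ_t^T\Lambda Z_t$. Then $Y=\theta+\Gamma+R+R^T$, where
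$$\Gamma_{ij}=\sqrt{2/n}\sum_tg_{t,i}^T\Lambda g_{t,j},\qquad R_{ij}=\sqrt{2/n}\sum_t\big(X_{t,i}\chi_{t,j}-\mathbb E[X_{t,i}\chi_{t,j}]\big).$$
The entries $\Gamma_{ij}$, $i<j$, satisfy Lemma 3 with $v=1$. By (F2), with high probability every entry of $Y-\theta$ is at most $\ell$ in absolute value, and every column of $R$ has Euclidean norm at most $\ell$. In that case, the pairs with $|R_{ij}|>1$ or $|R_{ji}|>1$ form an $\ell^2$-thin graph.

*The estimator.* Let $K=\{ij:i\neq j,\ |Y_{ij}|>T+3\}$. Apply Lemma 3 to the complete graph, which is $d$-thin, and to $E$, which is $s$-thin. With high probability, both
$$K\setminus E\qquad\text{and}\qquad\{e\in E:|Y_e-\theta_e|>T_0+2\}$$
are $2\ell^2$-thin. Obtain $\hat K$ from Lemma 4 with $s'=s$ and $k=2\ell^2$. Set $\hat\theta_{ij}=Y_{ij}$ if $i=j$, $ij\in\hat K$ or $|Y_{ij}|>2\ell$. Set $\hat\theta_{ij}=0$ otherwise.

Every entry has error at most $3\ell$. By Lemma 4(ii), the errors on $\hat K\setminus E$, on $(K\cap E)\setminus\hat K$, and on the second graph displayed above contribute $o(s)$. So does the diagonal. Every remaining error is zero where $\theta$ is zero, and at most $T+T_0+5$ elsewhere. Hence
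$$\|\hat\theta-\theta\|_w\le s(T+T_0+6).$$

We always have $|\hat\theta_{ij}-Y_{ij}|\le2\ell$, so $\mathbb E\|\hat\theta-\theta\|_w^4\le(Cp\ell)^4$. By Cauchy–Schwarz, the failure event contributes $o(1)$ to the expected squared error. The estimator $\sigma\hat\theta$ therefore has the required risk. $\square$

### 6.3. Public Coins

The public coins select a sparse triangle-free set of entries, and each message is decoded in two ways. A linear decoder is unbiased, but its variance exceeds the target by a factor of up to $1.93$. A nonlinear decoder has the target variance, but it can be biased on $N^{1/2+o(1)}$ entries. Those entries form an $N^{1/4+o(1)}$-thin graph, and the linear decoder suffices for them because $1.93<2$.

**Theorem 5.** *Under (1), if $\epsilon\le\frac12$, then $\mathcal M^{Pub}=(1+o(1))\dfrac{s^2\log N}{n\sinh^2\epsilon}$.*

*Proof.* By Theorem 3, only the upper bound remains. Put $\sigma^2=1/(n\sinh^2\epsilon)$ and $V=\frac14\sinh^2\epsilon$.

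*Step 1: the randomizer.* For a standard normal $y$, choose $t_\pm$ with
$$\mathbb P(y>t_+)=\frac{1+e^{-\epsilon}}4,\qquad\mathbb P(y<t_-)=\frac{1+e^\epsilon}4.$$
Both probabilities lie in $[\frac13,\frac23]$, so $|t_\pm|\le0.44$. Define
$$r_+(y)=1+(e^\epsilon-1)1\{y>t_+\},\qquad r_-(y)=1-(1-e^{-\epsilon})1\{y<t_-\}.$$
Their means are $\bar r_\pm=1\pm\frac12\sinh\epsilon$, and the average of their variances is $V$.

On input $0$, output a uniform sign $\omega$ and an independent standard Gaussian vector $g$. On a unit vector $\phi$, output $(\omega,g)$ with density $r_\omega(\langle g,\phi\rangle)$ relative to that law. All densities lie in $[1,e^\epsilon]$ when $\omega=+$ and in $[e^{-\epsilon},1]$ when $\omega=-$. So the randomizer is $\epsilon$-LDP.

Writing $\varphi$ for the normal density, $\mathbb Eg=\gamma\phi$ with
$$\gamma=\tfrac12\big[(e^\epsilon-1)\varphi(t_+)+(1-e^{-\epsilon})\varphi(t_-)\big]\ge0.36\sinh\epsilon.\tag{5}$$
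A vector of norm at most $1$ is sent by submitting its direction with probability equal to its norm, and $0$ otherwise. In this way, $\lceil n/\ell\rceil$ users estimate a mean with at most $p^2$ coordinates to within $C\ell\sigma$ in every coordinate, with high probability.

*Step 2: the coins.* Take a graph $B$ from (F6) with $L\asymp s^{1/10}$ vertices and degree $\nu L$, so that $\nu\asymp s^{-1/30}$. Draw a uniform map $h:[p]\to[L]$. For every ordered pair, draw an independent $\xi_{ij}\sim\mathrm{Bernoulli}(\nu)$. Set
$$H_{ij}=B_{h(i)h(j)}\,\xi_{ij}\xi_{ji}.$$
The graph $H$ is triangle-free. Given $h(j)$, the edges at $j$ are present independently with probability $\nu^3$. So, with high probability, the support of $H\circ\theta$ has maximum degree at most $s'=(1+\delta)\nu^3s$.

*Step 3: three pilot estimates.* Call a coordinate of $x$ *big* if its absolute value is at least $\ell^{-2}$. There are at most $\ell^4$ big coordinates. A pair is big if both its coordinates are. Let $\psi_{ij}(x)=x_ix_j$ for pairs that are not big, and $\psi_{ij}(x)=0$ for big pairs. Put
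$$\Psi_e=\mathbb E\psi_e(X)/\sigma,\qquad m_e=\mathbb P(e\text{ is big})/\sigma,\qquad F=\{e:m_e>1\}.$$
Then $|\theta_e-\Psi_e|\le m_e/2$ and $|F|\le\ell^8/\sigma$. Every graph $F$ is $\sqrt{|F|}$-thin, so this one is $N^{1/4+o(1)}$-thin.

Three groups of $\lceil n/\ell\rceil$ users provide the following, with high probability.

- The first group sends $xx^T$. Hard thresholding gives $\theta^0$ such that $\Delta=\theta-\theta^0$ vanishes where $\theta$ does and has entries at most $\ell^2$ in absolute value. This estimate is independent of $H$.

- The second sends $\ell^{-4}$ times the indicator of the big pairs. This estimates each $m_e$ to within $\ell^6$. Thresholding gives $\hat F$ with $\{e:m_e>3\ell^6\}\subset\hat F\subset F$.

- The third sends $\ell^{5/4}(\psi_e(x))_{e\in H}$, replaced by $0$ if its norm exceeds $1$. This gives $|\hat\Psi_e-\Psi_e|\le1$ for all $e\in H$.

To verify the last claim, fix $x$. The sum $\sum_{i<j}\xi_{ij}\xi_{ji}\psi_{ij}(x)^2$ has independent terms at most $\ell^{-4}$ and mean at most $\nu^2$. It exceeds $\ell^{-5/2}$ with probability at most $e^{-c\ell^{3/2}}$. By Markov's inequality, with high probability over $H$, the replacement has probability at most $p^{-10}=o(\sigma)$. The remaining error in $\hat\Psi_e$ is $O(\ell^{-1/4})$.

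*Step 4: the main group.* Each remaining user considers the subgraph of $H$ induced by her big coordinates. For each connected component $\mathcal C$, she forms $\phi_{\mathcal C}=(2x_ix_j)_{ij\in H[\mathcal C]}\in\mathbb R^H$. By (F5), $\sum_{\mathcal C}\|\phi_{\mathcal C}\|_2\le\|x\|_2^2\le1$. She submits $\phi_{\mathcal C}/\|\phi_{\mathcal C}\|_2$ with probability $\|\phi_{\mathcal C}\|_2$, and $0$ otherwise.

With $\mathrm{avg}$ denoting the average over these $(1-o(1))n$ users, define for $e\in H$
$$Y_e=\hat\Psi_e+\frac{\mathrm{avg}\ g_e}{2\gamma\sigma},\qquad U_e^\pm=\pm\hat\Psi_e+\frac{\mathrm{avg}\,\big(r_\omega(\pm g_e)-\bar r_\omega\big)}{2V\sigma}.$$
The *noise* of each statistic is its second term minus the mean of that term given $H$. For $Y_e$, this mean is $\theta_e-\Psi_e$. For $U_e^\pm$, call it $\Theta_e^\pm$.

Given the submitted vector, the mean of $r_\omega(\pm g_e)-\bar r_\omega$ lies in $[-V,V]$ by Cauchy–Schwarz. It is $0$ if coordinate $e$ of the vector is zero. It is $V$ if the vector is $\pm$ the $e$-th basis vector. Therefore
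$$|\Theta_e^\pm|\le m_e/2,\qquad\Theta_e^\pm\ge\pm(\theta_e-\Psi_e)-c_e,\tag{6}$$
where $\sigma c_e$ is the probability that $e$ is big and shares a vertex with another big edge of $H$.

By Markov's inequality, except with probability $\nu^3\ell^9$ over $H$, a user submits a non-zero vector with probability at most $1/\ell$. Under input $0$ the coordinates of each decoder are uncorrelated, and other inputs change the density by a factor of at most $e^\epsilon$. Hence, given $H$, the noises of $U^+$ and $U^-$ satisfy Lemma 3 with $v=1$. By (5), the noise of $Y$ satisfies it with $v=1.93$.

*Step 5: selection.* Let $K$ consist of the $e\in H$ such that, for some sign,
$$\pm Y_e>T+4\qquad\text{and}\qquad\big(e\in\hat F\ \text{ or }\ U_e^\pm>T+4\big).$$
Consider $e\in K\setminus E$. If $e\in F$, the noise of $Y_e$ exceeds $T$ in absolute value. Lemma 3 applies to $F\cap H$ because $2\cdot1.93\cdot\frac14<1$. If $e\notin F$, then $|\hat\Psi_e|\le\frac52$, and by (6) the noise of $U_e^+$ or $U_e^-$ exceeds $T$. Lemma 3 then applies to $H$. So $K\setminus E$ is $3\ell^2$-thin with high probability.

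Call $e\in E\cap H$ *exceptional* if one of its three noises exceeds $T_0$ in absolute value, or if $m_e\le3\ell^6$ and $c_e>2$. By Lemma 3, edges of the first kind form a $3\ell^2$-thin graph with high probability.

For the second kind, $c_{ij}\le c_{i\to j}+c_{j\to i}$, where
$$\sigma c_{i\to j}=\mathbb P_X\big(ij\text{ is big, and }\xi_{ii'}=1\text{ for some big }i'\notin\{i,j\}\big).$$
If $m_{ij}\le3\ell^6$, then $\mathbb Ec_{i\to j}\le3\ell^{10}\nu$. Fix $j$ and $h(j)$. The events $\{ij\in H,\ c_{i\to j}>1\}$ are independent over such $i$, and each has probability at most $3\ell^{10}\nu^4$. With high probability, for every $j$, at most $6\ell^{10}\nu^4s$ of them occur with $ij\in E$. Thus the exceptional edges form a $C\ell^{10}\nu s'$-thin graph.

By (6), a non-exceptional edge of $E\cap H$ outside $K$ has $|\theta_e|\le T+T_0+7$.

*Step 6: the estimator.* Obtain $\hat K$ from Lemma 4, with $k=3\ell^2$ and $E'=E\cap H$. For $e\in H$, let $\tilde\theta_e$ be the projection of $Y_e1\{e\in\hat K\}$ onto $[\theta_e^0-\ell^2,\theta_e^0+\ell^2]$. This interval contains $\theta_e$, so the projection does not increase the error, and every error is at most $2\ell^2$. As in Theorem 4, Lemma 4(ii) gives
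$$\|H\circ(\tilde\theta-\theta)\|_w\le s'(T+T_0+8).\tag{7}$$
Set $\hat\theta=\theta^0+\nu^{-3}H\circ(\tilde\theta-\theta^0)$. Then
$$\hat\theta-\theta=\nu^{-3}H\circ(\tilde\theta-\theta)+(\nu^{-3}H\circ\Delta-\Delta).$$

We show that the last term has norm $o(s)$ with high probability. The diagonal of $\Delta$ contributes at most $\ell^2$, so we may assume it is zero. Let $H^0_{ij}=B_{h(i)h(j)}$. Given $h$, (F3) yields
$$\|(\nu^{-3}H-\nu^{-1}H^0)\circ\Delta\|_2\le C\nu^{-3}\ell^3\sqrt s .$$

Next, $\nu^{-1}H^0\circ\Delta-\Delta$ is the principal submatrix of $(\nu^{-1}B-\mathbf 1\mathbf 1^T)\otimes\Delta$ on the indices $(h(i),i)$. By (F6), this tensor product lies between $\pm CL^{2/3}I\otimes|\Delta|$ in the semidefinite order, where $|\Delta|=(\Delta^2)^{1/2}$. Let $v_i$ be the columns of $|\Delta|^{1/2}$. Then $\|v_i\|_2^2=|\Delta|_{ii}\le\ell^2\sqrt s$, and (F3) gives
$$\|\nu^{-1}H^0\circ\Delta-\Delta\|_2\le CL^{2/3}\max_{a\in[L]}\Big\|\sum_{i:h(i)=a}v_iv_i^T\Big\|_2\le CL^{2/3}\Big(\frac{\ell^2s}L+\ell^3\sqrt s\Big).$$
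So the last term has spectral norm at most $C\ell^3s^{29/30}$. Its $\ell_1$ norm is at most $C\ell^2s$, and by (F1) its $\ell_w$ norm is $o(s)$. With (7),
$$\|\hat\theta-\theta\|_w\le(1+\delta)s(T+T_0+9),$$
except with probability $O(\nu^3\ell^9)$.

Finally, replace $\hat\theta$ by $\theta^0$ whenever $\|\hat\theta-\theta^0\|_w>s\ell^3$. This does not occur on the good event. If the first pilot estimate succeeds, the error is now always $O(s\ell^3)$, so the other failures contribute $O(s^2\ell^{15}\nu^3)=o(s^2)$. Failure of that pilot estimate contributes $o(s^2)$ by Cauchy–Schwarz, as in Theorem 4. We output $\sigma\hat\theta$. $\square$

### 6.4. Consequences

**Corollary 1.** *Under (1) with $\epsilon\le\frac12$, the ratio $\mathcal M^{Nint}/\mathcal M^{Pub}$ eventually exceeds $2$, and it tends to $\pi$ if $\epsilon\to0$. The sequential private minimax risk is at most $\mathcal M^{Pub}$.*

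*Proof.* The ratio is asymptotic to $\sinh^2\epsilon/(2\kappa^2)$. By Lemma 1, this is at least $\pi(1+e^{-\epsilon})^2/4>2.02$, and it tends to $\pi$ as $\epsilon\to0$. In a sequential protocol, the first user can publish the coins. $\square$

**Corollary 2.** *Theorem 4 of [1] is false as stated, and so is Corollary 2 of [1] for every $1<w<\infty$.*

*Proof.* Take $\epsilon=\frac1{10}$, $p=\lceil e^{(\log n)^2}\rceil$ and $s=\lceil e^{\sqrt{\log n}}\rceil$. These parameters satisfy both (1) and the hypotheses of [1]. Our Theorem 4 gives risk $O(s^2\log n/n)=o(s^2\log p/n)$.

The class in [1] consists of sub-Gaussian distributions and allows $\|X\|_2>1$ with probability $e^{-\Omega(p)}$. Replacing such samples by $0$ changes each second moment by $e^{-\Omega(p)}$. In the proof of Theorem 4, this bias is absorbed into $R$. Also $\operatorname{tr}\Sigma\le2$, which at most doubles $d$. $\square$

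**Remark 1.** Our lower bounds also hold for the class of [1], with any fixed sub-Gaussian parameter $\rho$. That class requires $\mathbb P(|\langle v,X\rangle|>x)\le e^{-x^2/(2\rho)}$ for unit $v$, and only $x<1$ needs checking. The instances of Theorem 3 have mass $1-o(1)$ at zero. Those of Theorem 2 have mass at least $d^{-1/2}$ at zero, which handles $x\le C/\sqrt d$. Chebyshev's inequality with $\|\Sigma\|_2\le2/d$ handles larger $x$. So, under (1), the order claimed in [1] is correct whenever $\log p=O(\log N)$.

## 7. Conclusion and Discussion

In the regime (1), we found the exact non-interactive minimax risk of sparse covariance estimation. The result covers every bounded $\epsilon$ without shared randomness, and $\epsilon\le\frac12$ with public coins. The two constants come from different instances. Dense, nearly Gaussian data are hardest without shared randomness, and data with two non-zero coordinates are hardest with it.

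Several questions remain open. First, we have only an upper bound for sequential protocols. Step 1 of Theorem 1 fails for them, because later channels can depend on the other rows. Second, our upper bounds do not cover $w\in\{1,\infty\}$, bounded $s$, or $s$ polynomial in $N$. Third, the rule in Lemma 4 uses exhaustive search, and we do not know whether the same constants can be attained in polynomial time.
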